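# Unbalanced Optimal Transport from a Nearly Linear Number of c-Transform Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn's algorithm and full-gradient methods on the semi-dual see the cost only through $c$-transform values, each a (soft) minimum over one row or one column of the cost matrix. We determine, up to logarithmic factors, how many such values discrete transport requires. Let the two measures have $n$ atoms in total. Let $R$ bound the size of the data, the inverse accuracy and, when $\varepsilon>0$, the inverse regularization. We prove that $n\log^{O(1)}R$ adaptively chosen values suffice, for balanced transport and for Unbalanced Optimal Transport (UOT) with KL or $\chi^2$ penalties. This equals the oracle cost of polylogarithmically many Sinkhorn iterations, and $\Omega(n)$ values are necessary. The algorithm is deterministic for $\varepsilon=0$ and randomized for $\varepsilon>0$. With integer data it finds an exactly optimal balanced plan, so maximum bipartite matching takes $\tilde O(n)$ two-sided demand queries. Our results require queries to both rows and columns. They count queries in exact arithmetic and do not bound the computation between queries.

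## 1. Introduction

Large-scale transport solvers rarely store the cost matrix. They repeatedly apply one reduction: given a point and a potential on the other measure, compute the $c$-transform at that point. A Sinkhorn iteration consists of $n$ such reductions, and so does a full gradient of the semi-dual.

Genans (2026) studies how far first-order methods can reduce this cost for entropic UOT. With a $\chi^2$ target penalty, the semi-dual has local condition number $O(1/\varepsilon)$. That paper reports $\tilde O(1/\sqrt\varepsilon)$ gradients near the optimum and $\tilde O(\sqrt{n/\varepsilon})$ globally, and conjectures that the local rate can be made global.

We ask whether a polynomial dependence on $1/\varepsilon$ is necessary at all. Cutting-plane methods avoid it, but they use $\tilde O(n)$ full gradients, hence $\tilde O(n^2)$ reductions. Even for unweighted matching, the best published bound we know is of order $n^{3/2}$ (Nisan, 2021). The difficulty is that only one row may have anything new to report, and the algorithm does not know which.

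**Contributions.** We show how to decide which row or column to query next.

- **Difference constraints.** A known convex function, bounded near the origin, can be minimized over a box under $O(n^2)$ unknown difference constraints with $\tilde O(n)$ probes. Each probe concerns a single row or column (Theorem 5).
- **Unregularized regime.** Under Setting 1 below, $O(n\log^{11}R)$ deterministic queries give accuracy $1/R$ (Theorem 6). Integer transport problems are solved exactly (Corollary 7).
- **Entropic regime.** Under the same setting, $n\log^{O(1)}R$ randomized queries suffice for every $\varepsilon\in[1/R,R]$ (Theorem 8). Only the transform at that $\varepsilon$ is used. Both bounds are optimal up to logarithmic factors over this class of problems (Proposition 9).

## 2. Background on Unbalanced Optimal Transport

Let $\mu=\sum_{i\in I}\alpha_i\delta_{x_i}$ and $\nu=\sum_{j\in J}\beta_j\delta_{y_j}$ have positive weights. Put $V=I\sqcup J$, $n=|V|\ge4$ and $E=I\times J$. The costs $c_e\ge0$, $e\in E$, are unknown real numbers. All other data are known.

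**Primal and dual.** The UOT problem is
$$\min_{\pi\ge0}\ \langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)+\rho_1D_{\varphi_1}(\pi_1\mid\mu)+\rho_2D_{\varphi_2}(\pi_2\mid\nu).$$
Write $z=(f,-g)\in\mathbb R^V$, and $z_e=z_i-z_j=f_i+g_j$ for $e=(i,j)$. Up to sign and a constant, the dual (Chizat et al., 2018) minimizes
$$\mathcal P_\varepsilon(z)=\mathcal A(z)+\varepsilon\sum_e\pi_e(z),\qquad \pi_e(z)=\alpha_i\beta_j\,e^{(z_e-c_e)/\varepsilon},$$
where
$$\mathcal A(z)=\rho_1\sum_i\alpha_i\varphi_1^c(-f_i/\rho_1)+\rho_2\sum_j\beta_j\varphi_2^c(-g_j/\rho_2).$$
Here $\varphi^c(s)=e^s-1$ for KL and $\varphi^c(s)=s$ for balanced transport. For $\chi^2$ we use the quadratic branch $s+s^2/2$, which contains an optimum. The problem $\mathcal P_0$ minimizes $\mathcal A$ subject to $z_e\le c_e$ for all $e$.

The semi-dual is $\mathcal J(g)=\min_f\mathcal P_\varepsilon$ plus a constant. Hence a bound on the dual gap also bounds $\mathcal J(g)-\mathcal J^\star$.

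**The oracle.** A *query* names a vertex $a\in V$ and a vector $p$ on the opposite side, with entries in $\mathbb R\cup\{-\infty\}$. It returns the single number
$$T_\varepsilon(a,p)=-\varepsilon\log\sum_b e^{(p_b-c_{ab})/\varepsilon},\qquad T_0(a,p)=\min_b\,(c_{ab}-p_b).$$
For $\varepsilon>0$ this is one entry of a kernel–vector product.

## 3. The Dual under c-Transform Queries: Setting and Properties

### 3.1 Setting and Probes

**Setting 1.** Let $R\ge n$ and $L=\log R$. We assume that:

- $\alpha_i,\beta_j\le R$ and $\varepsilon\in\{0\}\cup[1/R,R]$;
- $\mathcal A:\mathbb R^V\to\mathbb R$ is convex, with $|\mathcal A(z)|\le R$ for $\|z\|_2\le1/R$;
- $\mathcal P_\varepsilon$ has a minimizer $z^\star\in[-R,R]^V$.

The function $\mathcal A$ need not be separable. The usual problems are covered.

**Proposition 2 (Standard Penalties).** (Proof in Appendix A.) *Let $R_0\ge n$. Suppose that $c_e\le R_0$, and that the weights, $\rho_1$, $\rho_2$ and any nonzero $\varepsilon$ lie in $[1/R_0,R_0]$. If each penalty is KL or $\chi^2$, Setting 1 holds with $R=R_0^{O(1)}$. The same is true for balanced transport between probability measures.*

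Our main algorithm sees the constraints through the following operation.

**Definition 3 (Probe).** Fix unknown constraints $z_e\le c_e$. A *probe* $(a,S,z,\theta)$ concerns the edges between the vertex $a$ and a set $S$ on the opposite side. It does one of two things:

- it reports, correctly, that $c_e-z_e>\theta$ for all these edges; or
- it returns one such edge $e$ and an inequality $z'_e\le\gamma$, with $\gamma-z_e\le\theta$.

In the unregularized problem $\gamma=c_e$. The entropic problem will use other values of $\gamma$.

### 3.2 The Averaging Keystone

A row needs no new query when it moves together with its neighbors. We therefore measure the motion of each vertex $a$ relative to a probability distribution $p_a$ on $V$.

These distributions are defined by an ordered list of edges, called *links*. Put $\vartheta=1/(64\log n)$ and start from $p_a=\delta_a$. For each link $(u,v)$ in order, set $m=(p_u+p_v)/2$ and
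$$p_u\leftarrow(1-\vartheta)m+\vartheta\delta_u,\qquad p_v\leftarrow(1-\vartheta)m+\vartheta\delta_v .$$
When a link is removed, the distributions are recomputed from the remaining list.

**Lemma 4 (Averaging).** (Proof in Appendix B.)

1. *Appending or removing a link changes the distributions by at most $2$ in total variation, summed over vertices.*
2. *Suppose the list starts empty, each link $(u,v)$ is appended when $\mathrm{TV}(p_u,p_v)\ge1/4$, and $q$ links are removed in all. Then at most $32(n+10q)\log n$ links are appended.*
3. *For every pseudometric $d$ on $V$,*
$$\sum_{a,w}p_a(w)\,d(a,w)^2\le\vartheta^{-1}\sum_{\text{links }(u,v)}d(u,v)^2 .$$

Part 2 says that few links are needed unless many are lost. Part 3 says that the motion of the links controls the relative motion of all vertices.

## 4. Lazy Cutting Planes on the Dual

### 4.1 Convex Minimization under Unknown Difference Constraints

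We minimize a known convex function $\psi$ over $[-B,B]^V$, where $1\le B\le R$. With $C$ a large absolute constant, set
$$r=R^{-8},\quad \Gamma=4000\log n,\quad N_{\max}=\lceil CnL^4\rceil,\quad \sigma_k=\frac{2^k\,r}{16(n+N_{\max})}.$$
The scales are $k=0,\dots,K$, where $K=O(L)$ is the first index with $\sigma_K\ge4R$.

**Barrier.** A *cut* is an affine function $s$, representing the constraint $s\ge0$. The algorithm keeps a pool of all cuts generated so far, initially the cuts $B\pm z_a$. It also keeps a list of affine *terms* $\ell$, which define
$$\Phi(z')=-\sum_a\log\Big(1-\frac{z_a'^2}{4R^2}\Big)-\sum_\ell\log\ell(z').$$
Throughout, $z$ is the minimizer of the current $\Phi$, and $H=\nabla^2\Phi(z)$. To *insert* a cut $s$ is to add the term
$$\ell(z')=1+\frac{s(z')-s(z)}{\Gamma w},\qquad w=\max\{s(z),\|\nabla s\|_{H^{-1}}\}.\tag{1}$$
The insertion is *wide* if $w=\|\nabla s\|_{H^{-1}}$, and *narrow* otherwise.

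**Staleness.** Each scale $k$ has its own list of links and its own distributions $p_a^k$. The list at scale $0$ stays empty. All pairs $(a,k)$ are initially stale. Suppose $(a,k)$ was last refreshed at the point $z^0$. It becomes stale, and stays so until refreshed, at the first checkpoint where one of the following holds:

- **(S1)** The accumulated total-variation change of $p_a^k$ and $p_a^{k+1}$ since that refresh exceeds $1/20$.
- **(S2)** The set $\{v:|(z_a-z_v)-(z^0_a-z^0_v)|>\sigma_k/4\}$ has $p_a^{k+1}$-mass above $1/10$.

For $k=K$, only the change of $p^K_a$ is considered.

**Algorithm 1 (Lazy cutting planes).** Repeat the following steps.

1. While some term has $\ell(z)\ge2$ and $\|\nabla\ell\|_{H^{-1}}\le\ell(z)/\Gamma$, delete one such term and update $z$.
2. Remove every link whose term has been deleted or has $\ell(z)\ge2$.
3. If a pooled cut has $s(z)<0$, insert it and return to Step 1.
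4. *(Checkpoint.)* While some pair $(a,k)$ is stale, probe $(a,S,z,2\sigma_k)$, where $S$ consists of the opposite vertices $b$ with $\mathrm{TV}(p^k_a,p^k_b)\ge1/4$.
   - If no edge is returned, refresh $(a,k)$.
   - Otherwise pool and insert the returned cut. If the insertion is narrow and $k\ge1$, append its edge as a link at scale $k$. Return to Step 1.
5. Record $z$ as $\hat z$ if it is the first or best point to reach this step. Take $\xi\in\partial\psi(z)$, and stop if $\xi=0$. Otherwise pool and insert $s(z')=\langle\xi,z-z'\rangle/\|\xi\|_2$.

Stop also after $N_{\max}$ insertions or $C'nL^{10}$ probes, for a large absolute constant $C'$. Output $\hat z$.

**Theorem 5 (Probe Complexity).** (Proof in Appendix C.) *Let $R\ge n$, and let $\psi:\mathbb R^V\to\mathbb R$ be convex with $|\psi(z)|\le R$ for $\|z\|_2\le1/R$. Algorithm 1 makes $O(nL^{10})$ probes and has the following properties.*

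1. *Every recorded point lies in $[-B,B]^V$, satisfies all constraints $z_e\le c_e$, and satisfies every inequality returned before it was recorded.*
2. *If $z^\circ\in[-B,B]^V$ satisfies all returned inequalities with slack at least $1/R$, then a point is recorded and $\psi(\hat z)\le\psi(z^\circ)+1/R$.*

*Sketch of Proof.* An edge can become tight only after one of its endpoints becomes stale. By Lemma 4, staleness is paid for by the motion of the links. The barrier bounds that motion by the number of insertions, up to logarithmic factors.

This could be circular, since insertions move $z$, which destroys links and causes more insertions. However, each term (1) costs only $O(1/\Gamma)$ at a feasible point, while each deletion raises $\min\Phi$ by a constant. Apart from $\tilde O(n)$ exceptions, only an $O(1/\Gamma)$ fraction of the insertions are therefore lost. Each lost link allows $O(\log n)$ new ones, so our choice of $\Gamma$ closes the loop. $\square$

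### 4.2 Unregularized Setting

**Theorem 6 (Unregularized UOT).** (Proof in Appendix D.) *In Setting 1 with $\varepsilon=0$, a deterministic algorithm makes $O(nL^{11})$ queries and returns a feasible $\hat z$ with $\mathcal A(\hat z)\le\mathcal A(z^\star)+1/R$.*

A *demand query* in a bipartite graph names a vertex and an ordering of the opposite side. It returns the first neighbor in that order, if there is one.

**Corollary 7 (Exact Transport and Matching).** (Proof in Appendix D.) *For balanced transport with integer weights and costs at most $U$, an optimal plan can be found deterministically with $O(n\log^{11}(nU))$ queries. A maximum bipartite matching can be found with $O(n\log^{10}n)$ demand queries, if both sides may be queried.*

### 4.3 Entropic Setting

**Theorem 8 (Entropic UOT).** (Proof in Appendix E.) *In Setting 1 with $\varepsilon>0$, a randomized algorithm makes $nL^{O(1)}$ queries to $T_\varepsilon$. With probability at least $1-1/R$, it returns $\hat z$ with $\mathcal P_\varepsilon(\hat z)\le\mathcal P_\varepsilon(z^\star)+1/R$.*

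For the KL–$\chi^2$ semi-dual of Genans (2026), with data as in Proposition 2, accuracy $\delta$ thus takes $n\log^{O(1)}(R_0/\delta)$ queries from a cold start.

The generalized self-concordance used in that paper controls the Hessian within distance $O(\varepsilon)$ of the current point. We use a much larger, one-sided region. Entries of the plan may shrink without limit, but entries that are not negligible may grow only slightly. This region is defined by unknown difference constraints, so Theorem 5 applies to it.

Another $n$ queries evaluate $\mathcal P_\varepsilon(\hat z)$. Both theorems therefore also approximate the optimal value, which cannot be done with fewer than linearly many queries.

**Proposition 9 (Lower Bound).** (Proof in Appendix D.) *Consider balanced transport between uniform measures on $m\ge2$ points, with costs in $\{0,1\}$ and $0\le\varepsilon\le1/(2+2\log m)$. Estimating the optimal value within $1/(5m)$, with probability $2/3$, requires at least $m/3$ queries.*

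## Comparison to the literature

**Transport algorithms.** The table expresses earlier guarantees in queries, counting a full gradient as $n$ queries.

| Algorithm | Regime | Queries |
|---|---|---|
| Sinkhorn (Pham et al., 2020) | KL–KL, fixed $\rho$ | $\tilde O(n/\varepsilon)$ |
| Adaptive NAG (Genans, 2026) | $\chi^2$ target, fixed $\rho$ | $\tilde O(n/\sqrt\varepsilon)$ local, $\tilde O(n^{3/2}/\sqrt\varepsilon)$ global |
| Cutting planes, full gradients | any $\varepsilon$ | $\tilde O(n^2)$ |
| Demand queries (Nisan, 2021) | matching, one side only | $\tilde O(n^{3/2})$ |
| **Theorems 6 and 8** | Setting 1, both sides | $\tilde O(n)$ |

The box-constrained Newton method (Cohen et al., 2017) takes $\tilde O(\|c\|_\infty/\varepsilon)$ iterations. The interior-point method of van den Brand, Song and Weng (2026) takes $\tilde O(\sqrt n)$ passes over the input. Fast flow algorithms (Chen et al., 2022; arXiv:2612.21496) optimize running time but read the whole matrix.

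**Query complexity.** The closest result is that of Blikstad et al. (2022), who use cutting planes to find a bipartite matching with $\tilde O(n)$ OR queries. Each of their queries may involve every row, whereas ours involve a single vertex. Nisan (2021) asked whether the $n^{3/2}$ bound for demand queries can be improved. Corollary 7 settles the two-sided version of this question. It does not settle his one-sided model.

**Techniques.** The deletion rule and the determinant argument in Lemma 11 adapt Atkinson and Vaidya (1995). The entropy argument in Lemma 4 comes from the cut-matching game (Khandekar et al., 2007). Dyadic charging of lazy updates is standard in interior-point methods (Lee and Vempala, 2021). Appendix E uses iterated sparsification (Kapralov et al., 2014) and expander decomposition (Kannan et al., 2004).

## 5. Conclusion

In discrete transport, the polynomial cost of small regularization is not a property of the $c$-transform oracle. When rows and columns are chosen adaptively, a polylogarithmic number of queries per point suffices on average.

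The logarithmic powers are large and we claim no running-time bound, so the method is not yet a practical solver. We also do not know whether source-side queries alone suffice. For $\varepsilon=0$, that is the oracle used by stochastic gradient methods on the semi-dual.

## Appendix A. Proof of Proposition 2: Standard Penalties

The bound on $\mathcal A$ near the origin is immediate.

For KL and $\chi^2$, the function $F(t)=\rho\,\varphi^c(-t/\rho)$ satisfies $F\ge-\rho$ everywhere and $F(t)\ge t^2/(2\rho)$ for $t\le0$. Also $\mathcal P_\varepsilon(0)\le R_0^{O(1)}$. On the sublevel set $\{\mathcal P_\varepsilon\le\mathcal P_\varepsilon(0)\}$, every summand of $\mathcal P_\varepsilon$ is therefore at most $R_0^{O(1)}$.

The penalty terms then give $f_i,g_j\ge-R_0^{O(1)}$. The exponential terms, or the constraints if $\varepsilon=0$, give $f_i+g_j\le R_0^{O(1)}$. So the sublevel set is compact and lies in a box of radius $R_0^{O(1)}$.

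In the balanced case, optimal potentials exist and are (soft) $c$-transforms of each other. Each has oscillation at most $R_0$, and after a shift both are bounded by $2R_0$. $\square$

We record one consequence of convexity for later use. If $|\psi|\le R$ on the ball of radius $1/R$, its subgradients at $0$ have norm at most $2R^2$. Hence
$$\psi\ge-R^5\quad\text{on }[-R,R]^V.\tag{2}$$

## Appendix B. Proof of Lemma 4: Averaging

**Part 1.** Applying or omitting one step changes two distributions, each by at most $1$. Later steps do not increase the summed distance between two families of distributions.

**Part 2.** The total entropy $\sum_a\mathrm{Ent}(p_a)$ starts at $0$ and never exceeds $n\log n$. By Pinsker's inequality,
$$2\,\mathrm{Ent}(m)-\mathrm{Ent}(p_u)-\mathrm{Ent}(p_v)=\mathrm{KL}(p_u|m)+\mathrm{KL}(p_v|m)\ge\mathrm{TV}(p_u,p_v)^2\ge\tfrac1{16}.$$
By concavity, mixing in the point masses loses at most $2\vartheta\log n=1/32$. So appending a link gains at least $1/32$.

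For $x,x'\in[0,1]$ we have $|x\log x-x'\log x'|\le2|x-x'|\log n+n^{-2}$. A removal changes the $n^2$ probabilities by at most $4$ in $\ell_1$. It therefore loses at most $8\log n+1\le10\log n$, and the claim follows.

**Part 3.** Let $M_a=\sum_wp_a(w)d(a,w)^2$. We have
$$d(u,w)^2\le(1+2\vartheta)\,d(v,w)^2+\big(1+\tfrac1{2\vartheta}\big)d(u,v)^2,$$
and likewise with $u$ and $v$ exchanged. After one step, $M_u+M_v$ is thus replaced by at most
$$(1-\vartheta)\Big[(1+\vartheta)(M_u+M_v)+\big(1+\tfrac1{2\vartheta}\big)d(u,v)^2\Big]\le M_u+M_v+\frac{d(u,v)^2}{\vartheta}.$$
Initially all $M_a$ vanish. Summing over the links proves the claim. $\square$

## Appendix C. Proof of Theorem 5: Probe Complexity

### C.1 Recorded points are feasible

**Lemma 10.** *At Step 5, every edge satisfies $c_e-z_e>\sigma_0$.*

*Proof.* We prove by downward induction on $k$ that every edge $e=\{u,v\}$ with $c_e-z_e\le\sigma_k$ has $\mathrm{TV}(p_u^k,p_v^k)\le1/2$. At scale $0$ this distance equals $1$, so the lemma follows.

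Suppose $(v,k)$ was refreshed after $(u,k)$, at the point $z^0$. We claim that $|z_e-z^0_e|\le\sigma_k$. For $k=K$ this holds because checkpoints lie in $[-R,R]^V$.

For $k<K$, consider three exceptional sets from (S2), measured by the current $p_u^{k+1}$:

- The current set of $u$ has mass at most $1/10$.
- The set of $u$ at the checkpoint $z^0$ has mass at most $1/10+1/20$, since $(u,k)$ has not been stale since its refresh.
- The current set of $v$ has mass at most $1/10+1/2$, by the induction hypothesis.

These masses sum to less than $1$, so some vertex lies outside all three sets. Comparing $u$ and $v$ with that vertex gives $|z_e-z^0_e|\le3\sigma_k/4$.

Hence $c_e-z_e^0\le2\sigma_k$. The probe at $z^0$ returned no edge, so $u$ was not in its set $S$. Thus $\mathrm{TV}(p^k_u,p^k_v)$ was below $1/4$ at that time. By (S1), it is now at most $1/4+1/10$. $\square$

All pooled cuts are nonnegative at checkpoints. Together with Lemma 10, this proves part 1 of the theorem.

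### C.2 Counting insertions

Call $\bar z$ *admissible* if $s(\bar z)\ge r$ for every cut pooled during the run.

We use two facts about a standard self-concordant function such as $\Phi$ (Nesterov, 2004, Section 4.1):

- If $\lambda=\|\nabla\Phi(x)\|_{\nabla^2\Phi(x)^{-1}}\le1/2$, then $\Phi(x)-\min\Phi\le\lambda^2$.
- At the minimizer $z$, every $x$ satisfies $\|x-z\|_H\le2(\Phi(x)-\Phi(z))+1$.

By (1), a term $\ell$ created from a cut $s$ satisfies
$$s(x)\ge0\ \Longrightarrow\ \ell(x)\ge1-1/\Gamma.\tag{3}$$

**Lemma 11.** *If an admissible point exists, the number $N$ of insertions is $O(nL\log^3n)$. For $C$ large, it stays below $N_{\max}$.*

*Proof.* **Deletions.** After an insertion, the value of $\Phi$ at the old minimizer is unchanged, and $\lambda\le1/\Gamma$ there. So $\min\Phi$ falls by at most $1/\Gamma^2$.

After a deletion, the value at the old minimizer rises by at least $\log2$. The new Hessian there is at least $(1-\Gamma^{-2})H$, so $\lambda^2\le1/(\Gamma^2-1)$. Thus $\min\Phi$ rises by at least $1/2$.

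Let $N^-$ be the number of deletions. Using (3),
$$N^-/2-N/\Gamma^2\le\min\Phi\le\Phi(\bar z)\le n+2N/\Gamma.\tag{4}$$
Therefore $N^-\le2n+5N/\Gamma$.

**Widths.** Inequality (4) also gives $\|\bar z-z\|_H\le3(n+N)$. At any insertion,
$$r\le s(\bar z)\le s(z)+3(n+N)\|\nabla s\|_{H^{-1}},$$
so $w\ge4\sigma_0$. Consequently, cuts returned at scale $0$ are wide. So are the cuts of Steps 3 and 5, which have $s(z)\le0$. Every narrow insertion therefore creates a link. Also, $\|\nabla\ell\|_2$ and the values of $\ell$ on $(-2R,2R)^V$ are at most $R^{O(1)}$.

**Heavy terms.** Call the moments at which Step 1 ends *settled*. All insertions occur at settled times. A present term is *heavy* if it was inserted wide, or if it has had $\ell(z)\ge2$ at some settled time. We claim that there are $O(\Gamma^2nL)$ heavy terms.

Assign a time $t_j$ and a number $m_j$ to each heavy term $\ell_j$. If its maximum value over settled times is at least $2$, let $m_j$ be that maximum and $t_j$ a time attaining it. Otherwise let $m_j=1$, and let $t_j$ be its insertion time. In both cases,
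$$\|\nabla\ell_j\|_{H(t_j)^{-1}}\ge m_j/\Gamma,$$
and $\ell_j(z)\le2m_j$ at every settled time since its insertion.

Order the heavy terms by $t_j$. Among ties, place the term inserted at that time last. Put
$$G_j=\frac{\mathrm{Id}}{2R^2}+\sum_{i\le j}\frac{\nabla\ell_i\nabla\ell_i^\top}{4m_i^2}.$$
All terms $i<j$ are present at time $t_j$, so $H(t_j)\succeq G_{j-1}$. It follows that
$$\det G_j\ge\big(1+\tfrac1{4\Gamma^2}\big)\det G_{j-1}.$$
Since $G_j\preceq R^{O(1)}\mathrm{Id}$, the claim follows.

**Conclusion.** Let $W$ be the number of wide insertions plus the number of removed links. The corresponding terms are distinct, and each is deleted or heavy. Thus
$$W\le2n+5N/\Gamma+O(\Gamma^2nL).$$
Summing Lemma 4(2) over the scales gives
$$N\le32Kn\log n+320\,W\log n\le0.4\,N+O(nL\log^3n).$$
The implied constants depend on $C$ only through $\log C$. A large $C$ therefore gives $N<N_{\max}/2$ at all settled times. $\square$

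### C.3 Counting probes

**Lemma 12.** *If an admissible point exists, the number of probes is $O(nL^{10})$, with a constant independent of $C'$.*

*Proof.* At most $N$ probes return an edge. Each other probe clears an initial staleness or a staleness event. By Lemma 4(1), there are $O(N)$ events of type (S1). It remains to count the events at which (S2) holds and (S1) does not.

Number the checkpoints $0,1,\dots$; there are at most $N+1$. For a dyadic interval $Q=[t,t']$ of checkpoints, let $\Delta^Q=z(t')-z(t)$, and define the pseudometrics
$$d_{Q,k}(a,v)=\min\{1,\ |\Delta^Q_a-\Delta^Q_v|/\sigma_k\}.$$

**The cost of one event.** Take an event of $(a,k)$. The interval from the last refresh to the event is a union of $O(L)$ dyadic intervals $Q$. Let $q$ be the pointwise minimum of $p_a^{k+1}$ over this interval.

Since (S1) fails, the set in (S2) has $q$-mass at least $1/20$. Each $v$ in it satisfies $\sum_Qd_{Q,k+1}(a,v)\ge1/8$. Write $p^{k+1}_{a,Q}$ for the distribution at the start of $Q$. By Cauchy–Schwarz,
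$$\sum_Q\sum_vp^{k+1}_{a,Q}(v)\,d_{Q,k+1}(a,v)^2=\Omega(1/L).$$

Different events of the same pair $(a,k)$ use different intervals $Q$. By Lemma 4(3), the number of events is at most
$$O(L^2)\sum_Q\mathcal E_Q,\qquad \mathcal E_Q=\sum_k\ \sum_{\substack{\text{links }(u,v)\text{ of scale }k\\ \text{at the start of }Q}}d_{Q,k}(u,v)^2.\tag{5}$$

**The energy of one interval.** Consider a link of scale $k$ that survives $Q=[t,t']$. Its term lies in $[1/2,2]$ at both ends, by (3) and Step 2. The Bregman divergence of $-\log$ between these two values is at least one eighth of their squared difference. The link was narrow, so $w\le2\sigma_k$ in (1). Hence this divergence is at least $d_{Q,k}(u,v)^2/(32\Gamma^2)$.

Since $z(t)$ minimizes $\Phi_t$, we obtain
$$\mathcal E_Q\le32\Gamma^2\big[\Phi_t(z(t'))-\Phi_t(z(t))\big]+\#\{\text{links removed during }Q\}.$$

By (3), a term deleted during $Q$ has $-\log\ell(z(t'))\le1$. A term inserted during $Q$ has $\log\ell(z(t'))=O(L)$. Hence the bracket is at most
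$$\min\Phi_{t'}-\min\Phi_t+O(L)\cdot\#\{\text{insertions and deletions during }Q\}.$$

Over the dyadic intervals of one length, the first two terms telescope. By (4), the sum is $O(n+LN)$. There are $O(L)$ lengths, so (5) is $O(L^2\cdot L\cdot\Gamma^2(n+LN))=O(nL^{10})$. $\square$

### C.4 End of the proof

Suppose part 2 of the theorem fails for $z^\circ$. Put $\bar z=(1-t)z^\circ$ with $t=R^{-7}$. This point satisfies the box cuts and all returned inequalities with slack at least $r$.

Every point within distance $r=t/R$ of $\bar z$ has the form $(1-t)z^\circ+tx$ with $\|x\|_2\le1/R$. By convexity and (2), its value is at most $\psi(z^\circ)+1/R$. By assumption, this is less than $\psi(z)$ for every $z$ that reached Step 5. So each objective cut is positive on this ball, and is at least $r$ at its center.

Thus $\bar z$ is admissible. By Lemmas 11 and 12, neither budget is reached. The algorithm must then stop at a zero subgradient. In that case $\hat z$ minimizes $\psi$ globally, a contradiction. $\square$

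## Appendix D. Proofs of Theorem 6, Corollary 7 and Proposition 9

**Theorem 6.** One query to $T_0$, with $p_b=-\infty$ outside $S$, gives the least slack between $a$ and $S$. Bisection on $S$ finds a minimizing edge and its cost. So a probe with $\gamma=c_e$ takes $O(\log n)$ queries.

Let $z^1$ have $f\equiv-R^{-2}$ and $g\equiv0$. Put $z^\circ=(1-t)z^\star+tz^1$ with $t=R^{-8}$. Since $c\ge0$, all slacks of $z^\circ$ are at least $R^{-10}$. By (2), $\mathcal A(z^\circ)\le\mathcal A(z^\star)+R^{-2}$. Apply Theorem 5 to $\psi=\mathcal A$, with $B=R$ and with $R^{10}$ in place of $R$. $\square$

**Corollary 7.** The optimal cost $\mathrm{OPT}$ is an integer and is at most $nU^2$. Apply Theorem 5 with $\psi=-\langle\alpha,f\rangle-\langle\beta,g\rangle$, $B=nU^2+2$ and $R=(10nU)^4$.

Let $F$ be the set of returned edges. Let $v$ be the maximum of $-\psi$ over $[-(B-1),B-1]^V$, subject only to the constraints in $F$. Lowering $f$ by $1/R$ at a maximizer gives a valid $z^\circ$. Since $\hat z$ is dual feasible,
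$$v\le-\psi(\hat z)+(nU+1)/R<\mathrm{OPT}+1.$$

By linear programming duality, $v$ is the minimum over $\pi\ge0$ supported on $F$ of
$$\langle c,\pi\rangle+(B-1)\big(\|\pi_1-\alpha\|_1+\|\pi_2-\beta\|_1\big).$$
By total unimodularity, this minimum is attained at an integer $\pi$, which can be computed without further queries. As $B-1\ge\mathrm{OPT}+1$, its marginals are exact. Its cost is an integer below $\mathrm{OPT}+1$, so it is optimal.

For matching, pad the two sides to equal size and use unit weights. Give edges cost $0$ and non-edges cost $1$. One demand query, listing $S$ first in order of decreasing potential, implements a probe. $\square$

**Proposition 9.** For $c\equiv1$ the optimal value is $1$. Now set one uniformly random entry $c_{ij}$ to $0$. Send atom $i$ to atom $j$, and couple the remaining atoms independently. This plan has value at most
$$1-\tfrac1m+\tfrac{\varepsilon(1+\log m)}m\le1-\tfrac1{2m}.$$
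The two instances give identical answers until row $i$ or column $j$ is queried. With $q$ queries, this happens with probability at most $q/m$. Correctness on both instances forces $q/m\ge1/3$. $\square$

## Appendix E. Proof of Theorem 8: Entropic UOT

Divide the potentials, the costs and the objective by $\varepsilon$, and replace $R$ by $R^2$. We may then assume $\varepsilon=1$. A query returns $\sum_b\pi_{ab}(z)m_b$ for any $z$ and any $m\ge0$.

Put $G(z)=\mathcal P_1(z)-\mathcal P_1(z^\star)$ and $\pi^\star=\pi(z^\star)$. By (2), both $G(0)$ and $\sum_e\pi_e^\star$ are at most $R^{O(1)}$. Optimality of $z^\star$ and convexity of $\mathcal A$ give
$$G(z)\ge\sum_e\Big(\pi_e-\pi^\star_e-\pi_e^\star\log\frac{\pi_e}{\pi_e^\star}\Big)\ge\sum_e\big(\sqrt{\pi_e}-\sqrt{\pi_e^\star}\big)^2,\qquad\pi=\pi(z).\tag{6}$$

We start at $z=0$. The iterates will stay in $[-R,R]^V$ and satisfy $G\le R^{O(1)}$. By (6), their total mass is then at most $R^{O(1)}$.

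Let $\tau=R^{-C_1}$, with $C_1$ large. All additive errors below are at most $\zeta=\tau R^{C_0}$, where $C_0$ does not depend on $C_1$.

### E.1 Three tools

Define $h(t)=t^2-|t|^3/3$ for $|t|\le1$, and $h(t)=|t|-1/3$ otherwise. Then $h''(t)=2(1-|t|)_+$ and $|t|-1/3\le h(t)\le t^2$. Let $D_h$ be its Bregman divergence.

**Lemma 13 (Huber Model).**

1. *If $\sum_ew_ex_e^2\le\sum_ew'_ex_e^2$ for all $x\in\mathbb R^V$, then the same holds with $h(x_e)$ in place of $x_e^2$. Moreover $\sqrt h$ is subadditive.*
2. *$e^t-1-t\le h(t)$ for $t\le1/2$.*
3. *$h(\lambda t)\le\lambda(e^t-1-t)$ for all $t$ and $0<\lambda\le1/6$.*
4. *$D_h(t,t')\ge h(t-t')/4$ for $|t'|\le1/2$.*

*Proof.* (1) Let $\omega$ clip its argument to $[0,1]$. Comparing second derivatives shows that $h(s-t)=\int(\omega(u+s)-\omega(u+t))^2\,du$. Both claims follow.

(2) Compare derivatives. We have $e^t-1\le2t-t^2$ on $[0,1/2]$, and $1-e^{-s}\le\min(s,1)\le h'(s)$ for $s\ge0$.

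(3) For $t\ge0$, use $h(\lambda t)\le\lambda t^2/2$. For $t=-s<0$, use $h(x)\le x^2/(x+1/3)$ for $x\ge0$, together with $e^{-s}-1+s\ge s^2/(s+2)$.

(4) We have $h''(t'+v)\ge h''(2v)/2$. Integrating twice gives $D_h(t,t')\ge h(2(t-t'))/8\ge h(t-t')/4$. $\square$

Fix an iterate $z$, and write $\pi=\pi(z)$ and $\pi^+=\pi+\tau$. A *sparsifier* of $U\subseteq E$ is a vector of nonnegative weights $\tilde\pi$, supported on $U$, such that
$$\sum_U\pi^+_ex_e^2\le\sum_U\tilde\pi_ex_e^2\le(1+\eta)\sum_U\pi^+_ex_e^2\qquad\text{for all }x\in\mathbb R^V.$$

**Lemma 14 (Sparsification).** *For a known set $U$ and $\eta\le1/20$, a sparsifier can be found with $nL^{O(1)}/\eta^2$ queries. The failure probability can be made any fixed inverse power of $R$.*

*Proof.* We use the sampling theorem of Spielman and Srivastava (2011), in its matrix-Chernoff form. Sample $O(n\eta^{-2}\log(n/p))$ edges independently, with probabilities proportional to weight times a constant-factor approximation of effective resistance, and reweight them without bias. With probability at least $1-p$, the Laplacian is preserved within $1\pm\eta/3$.

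Consider the weights $\pi+2^k\tau$ on $U$, for $k$ decreasing from $O(L)$ to $0$. Initially, uniform weights approximate them within a factor $2$. Afterwards, the previous sparsifier approximates the current Laplacian within a factor $3$.

In either case we know approximate resistances $\Omega_e$ for all $e\in U$. With $n$ queries we obtain the row totals of $(\pi_e+2^k\tau)\Omega_e$. Each sample, with its weight, then takes $O(\log n)$ queries by random bisection. A final rescaling gives the stated inequalities. $\square$

**Lemma 15 (Covering).** *Given a sparsifier of $U$ with $\eta\le1/20$, and given $\Delta\in\mathbb R^V$, one can choose $U'\subseteq U$ without queries so that:*

1. *$|\Delta_e|<1/2$ on $U'$;*
2. *the edges of $U\setminus U'$ with $|\Delta_e|\le1/4$ carry at most half of $\Pi=\pi^+(U)$;*
3. *$\sum_{U'}\pi_eh(x_e)\le O(L^2)\sum_{e\in U:\,|\Delta_e|<1/2}\tilde\pi_eh(x_e)$ for all $x$.*

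*Proof.* Partition $V$ according to which half-open interval of length $1/2$ contains $\Delta_a$. Do this for two grids, offset by $1/4$. Every edge with $|\Delta_e|\le1/4$ lies inside a part of at least one of the two partitions.

Let $\mathrm{vol}$ denote $\tilde\pi$-degree, and put $\phi=1/(20\log_2n)$. In each partition, repeatedly split a part whenever some split has $\tilde\pi$-weight less than $\phi$ times the smaller volume. A vertex $a$ of positive volume is on the smaller side at most $\log_2(\mathrm{vol}(V)/\mathrm{vol}(a))$ times. So the total weight cut by these splits is at most
$$\phi\,\mathrm{vol}(V)\log_2n\le(1+\eta)\Pi/10.$$

A sparsifier preserves the weight crossing any partition within a factor $1+\eta$. The newly cut $\pi^+$-weight is therefore at most $(1+\eta)\Pi/10+\eta\Pi\le\Pi/4$ for each partition. Let $U'$ consist of the edges of $U$ inside a final part of either partition. This proves (1) and (2).

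In a final part $S$, Cheeger's inequality gives
$$\sum_{U[S]}\pi_e^+x_e^2\le2\min_t\sum_{a\in S}\mathrm{vol}(a)(x_a-t)^2\le\frac4{\phi^2}\sum_{U[S]}\tilde\pi_ex_e^2 .$$
Sum over the parts and apply Lemma 13(1). $\square$

### E.2 One model problem

Choose $T=O(L)$ so that $2^{-T}\pi^+(E)<\tau$ at every iterate. Put $\kappa=1/(12T)$. Choose $\lambda=\Theta(L^{-2})$ with $\lambda\le\kappa/2$ and $\lambda\log(\pi_e^\star/\tau)\le\kappa/2$ for all $e$. Define
$$\Delta^\star=\lambda(z^\star-z),\qquad X(z)=\sum_e\pi_eh(\Delta_e^\star).$$
These two quantities appear only in the analysis.

The *walls* are the constraints
$$\Delta_e\le\kappa+\log_+(n\tau/\pi_e),\qquad e\in E.\tag{7}$$
Call $e$ *light* if $\pi_e<n\tau$. Under (7), light edges have $\pi_ee^{\Delta_e}\le2n\tau$, and all other edges have $\Delta_e\le\kappa$. Since $\Delta^\star_e=\lambda\log(\pi^\star_e/\pi_e)$, we also have
$$\Delta^\star_e\le\kappa/2+\log_+(\tau/\pi_e).\tag{8}$$

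Given a sparsifier $\tilde\pi$ of $E$, define
$$M(\Delta)=\mathcal A(z+\Delta)+\sum_e\pi_e(1+\Delta_e)+\sum_e\tilde\pi_eh(\Delta_e).$$
The middle sum depends only on the marginals of $\pi$, which take $n$ queries. So $M$ is a known convex function.

**Lemma 16 (Model Step).** *With $O(nL^{11})$ queries one finds $\Delta$ satisfying (7), with $z+\Delta\in[-R,R]^V$ and*
$$G(z+\Delta)+\mathcal D\le(1-\lambda)G(z)+\eta X(z)+\zeta,\qquad \mathcal D=\sum_e\tilde\pi_eD_h(\Delta^\star_e,\Delta_e).\tag{9}$$

*Proof.* Run Algorithm 1 on $M$, in the variable $z+\Delta$, under the constraints (7). Use $B=R$, and a large fixed power $R'$ of $R$ as its parameter.

**Probes.** Consider a probe $(a,S,z+\Delta,\theta)$. Let $\hat\Delta$ be the current record, or $0$ if there is none. Discard the edges with $\max(\kappa,\hat\Delta_e)-\Delta_e>\theta$. Since $\hat\Delta$ satisfies (7), their slack exceeds $\theta$. If no edge remains, report that there is none.

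Otherwise bisect the remaining edges, always keeping the half with the larger average of $\pi_ee^{\Delta_e}$. In $O(\log n)$ queries this finds an edge $e$, together with $\pi_e$, whose value $\pi_ee^{\Delta_e}$ is at least $1/n$ of the maximum. Put
$$\gamma=\max\{\kappa+\log_+(\tau/\pi_e),\ \hat\Delta_e\}.$$
If $\gamma-\Delta_e\le\theta$, return the inequality $\Delta'_e\le\gamma$.

If not, then $\kappa+\log(\tau/\pi_e)-\Delta_e>\theta$. Every remaining edge $e'$ then satisfies $\kappa+\log(n\tau/\pi_{e'})-\Delta_{e'}>\theta$, so we may report that there is none.

**Optimality.** By (8), $\Delta^\star$ satisfies all returned inequalities with slack at least $\kappa/2$. So the algorithm has an output $\Delta$. This output satisfies the inequalities returned before it was recorded, by Theorem 5. It satisfies the later ones by the choice of $\gamma$.

Therefore $\Delta+s(\Delta^\star-\Delta)$ is a valid comparison point whenever $2/(\kappa R')\le s\le1$. Using convexity of $\mathcal A$ and $h''\le2$,
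$$M(\Delta)-1/R'\le M\big(\Delta+s(\Delta^\star-\Delta)\big)\le M(\Delta)+s\big[M(\Delta^\star)-M(\Delta)-\mathcal D\big]+s^2R^{O(1)}.$$
Choose $s$, and then $1/R'$, as small inverse powers of $R$. This gives $M(\Delta)+\mathcal D\le M(\Delta^\star)+\tau$.

**Comparison with the objective.** Apply Lemma 13(2) on the edges that are not light, and $1+t+h(t)\ge0$ on the light ones. With Lemma 13(1), this gives
$$\mathcal P_1(z+\Delta)\le M(\Delta)+2n^3\tau .$$
By Lemma 13(3), $\pi_e(1+\Delta_e^\star+h(\Delta^\star_e))\le(1-\lambda)\pi_e+\lambda\pi^\star_e$. With convexity of $\mathcal A$, this gives
$$M(\Delta^\star)\le(1-\lambda)\mathcal P_1(z)+\lambda\mathcal P_1(z^\star)+\eta X(z)+\tau R^{O(1)}.$$
The last three inequalities prove (9). $\square$

### E.3 The outer iteration

The error $\eta X$ in (9) may exceed $G$, so we must contract $X$ as well. One outer iteration has $T$ rounds, all based at the same point $z$. Start with $U_1=E$. In round $t$:

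1. Sparsify $U_t$ and $E\setminus U_t$ separately, and add the two sparsifiers.
2. Compute $\Delta^t$ by Lemma 16.
3. Apply Lemma 15 to $U_t$ and $\Delta^t$, obtaining $U'_t$.
4. Set $U_{t+1}=\{e\in U_t\setminus U_t':|\Delta^t_e|\le1/4\}$.

The mass $\pi^+(U_t)$ halves in each round, so $U_{T+1}$ is empty. The next iterate is $z'=z+\bar\Delta$, where $\bar\Delta=T^{-1}\sum_t\Delta^t$. The vector $\bar\Delta$ also satisfies (7).

Write $G=G(z)$, $X=X(z)$ and $Y=G+\eta X+\zeta$. By (9) and convexity,
$$G(z')\le(1-\lambda)G+\eta X+\zeta.\tag{10}$$

For $u\le1/2$ we have $e^uu^2\le(e^u-1)^2\le6(e^{u/2}-1)^2$. Apply (6) at $z$ and at $z+\Delta$, for $\Delta\in\{\Delta^1,\dots,\Delta^T,\bar\Delta\}$. This gives
$$\sum_{e:\,\Delta_e\le1/2}\pi_ee^{\Delta_e}\Delta_e^2\le24Y.\tag{11}$$

We now bound
$$X(z')=\sum_e\pi_ee^{\bar\Delta_e}\,h(\Delta_e^\star-\lambda\bar\Delta_e).$$
Light edges contribute at most $\zeta$. For the other edges, subadditivity of $\sqrt h$ gives
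$$h(\Delta_e^\star-\lambda\bar\Delta_e)\le(1+\kappa)h(\Delta^\star_e)+(2/\kappa)\lambda^2\bar\Delta_e^2 .$$
By (11), the second summand contributes $O(Y)$. For the first summand there are two cases.

*The edge lies in some $U'_t$.* Use $h(\Delta^\star_e)\le2h(\Delta^\star_e-\Delta^t_e)+2(\Delta^t_e)^2$. Lemmas 15(3) and 13(4), together with (9) and (11), give
$$\sum_{U'_t}\pi_eh(\Delta^\star_e)=O(L^2Y).$$
Over all rounds, these edges contribute $O(L^3Y)$.

*The edge lies in no $U'_t$.* Then $|\Delta^t_e|>1/4$ for some $t$. The edge is not light, so $\Delta_e^t<-1/4$. Hence $\bar\Delta_e\le\kappa-1/(4T)=-2\kappa$, and $(1+\kappa)e^{\bar\Delta_e}\le1-\kappa/2$.

Altogether, for a constant $C_2\ge1$,
$$X(z')\le(1-\kappa/2)X+C_2L^3Y.\tag{12}$$

Set $\theta_0=\lambda/(2C_2L^3)$, $\eta=\theta_0\kappa/8$ and $\Psi=G+\theta_0X$. Then (10) and (12) yield
$$\Psi(z')\le(1-\lambda/2)\,\Psi(z)+2\zeta .$$

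Choose $C_1$ so large that $4\zeta/\lambda\le1/(2R)$. Since $\Psi(0)\le R^{O(1)}$, the assumed bound on $G$ holds throughout. After $O(L/\lambda)=O(L^3)$ iterations we have $G\le\Psi\le1/R$.

Each iteration takes $nL^{O(1)}$ queries. A union bound over the sparsifiers completes the proof. $\square$
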